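# Optimal-Ratio Submodular Maximization over Matroids and Down-Closed Polytopes with Linear Value Queries and Logarithmic Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

With polynomially many value queries, the best approximation ratio for maximizing a non-negative submodular function over a matroid is a constant $\chi\in[0.4641,0.4705]$. The algorithm known to approach it makes $O(n^5\log^2 n)$ queries on a ground set of size $n$. We show that, for every fixed $\epsilon>0$, a randomized algorithm attains $\chi-\epsilon$ in expectation with $O(n)$ value queries in $O(\log n)$ adaptive rounds. The same bounds hold for the multilinear relaxation over every down-closed polytope, and for a matroid with knapsack constraints whose costs are small relative to the budgets. For monotone functions, the ratio in these settings is $1-1/e-\epsilon$. For a matroid and one knapsack with arbitrary costs, we obtain $\chi/(1+\chi)-\epsilon>0.316-\epsilon$ with the same complexities. Only queries to the objective are counted. In the non-monotone case, we do not bound the dependence of the constants on $\epsilon$.

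## 1. Introduction

Weighted cut, revenue maximization in networks and many other selection problems ask for the maximum of a non-negative submodular function under a constraint. An algorithm for such a problem is judged by three quantities: its approximation ratio, its number of value queries, and its *adaptivity*. The last is the number of rounds needed when the queries of each round are made in parallel.

Each quantity has a known limit for matroid constraints. Any ratio above a constant $\chi\in[0.4641,0.4705]$ requires exponentially many queries, and every smaller ratio is attainable (Chen et al., 2026). A constant ratio requires $\Omega(n)$ queries (Li et al., 2022) and, with polynomially many queries, $\Omega(\log n/\log\log n)$ rounds (Balkanski & Singer, 2018).

Our starting point is the manuscript (Anonymous). It gives the ratio $0.193-\epsilon$ under a cardinality constraint with $O(n)$ queries in $O(\log n)$ rounds. It also states the ratio $1/(6+\epsilon)$ under a matroid and a knapsack with $O(n)$ sequential queries, and asks how far the ratio can be raised at logarithmic adaptivity.

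*Table 1. Algorithms for non-monotone objectives. The rank is $r$. The term $-\epsilon$ and the dependence on $\epsilon$ are omitted. † As stated there; we do not rely on this result.*

| Reference | Constraint | Ratio | Adaptivity | Value queries |
|---|---|---|---|---|
| Buchbinder et al. (2015) | cardinality | $1/e$ | $O(r)$ | $O(n)$ |
| Ene & Nguyen (2020) | cardinality | $1/e$ | $O(\log n)$ | poly$(n)$ |
| Anonymous | cardinality | $0.193$ | $O(\log n)$ | $O(n)$ |
| Han et al. (2020) | matroid | $1/4$ | poly$(n)$ | $O(n\log r)$ |
| Ene et al. (2019) | matroid | $1/e$ | $O(\log^2 n)$ | poly$(n)$ |
| Chen et al. (2026) | matroid | $\chi$ | poly$(n)$ | $O(n^5\log^2 n)$ |
| Anonymous† | matroid, knapsack | $1/6$ | $O(n)$ | $O(n)$ |
| **Theorem 6.4** | down-closed polytope (fractional) | $\chi$ | $O(\log n)$ | $O(n)$ |
| **Theorem 7.1** | matroid, small-cost knapsacks | $\chi$ | $O(\log n)$ | $O(n)$ |
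| **Theorem 7.2** | matroid, knapsack | $\chi/(1+\chi)$ | $O(\log n)$ | $O(n)$ |

Two obstacles separate the earlier fast algorithms from the optimal ratio.

(1) Threshold algorithms save queries by discarding elements whose gains have dropped. The ratio $\chi$ comes from following a vector field whose coordinates rise and fall, so an element that looks poor now may be needed later.

(2) Marginal gains have no convenient scale. Their total size on a feasible set can far exceed the optimum, which forces small steps and many samples.

This raises two questions.

**Q1: Do linearly many queries suffice for the optimal ratio?**

**Q2: Can those queries be made in logarithmically many rounds?**

**Our contributions and techniques.** We answer both questions affirmatively for matroids, and for the relaxation over any down-closed polytope. All algorithms are randomized, all ratios hold in expectation, and $\epsilon$ is fixed.

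- First, **LinLearn** is an online learner that achieves small average regret after $O(\log n)$ rounds. It inspects only $O(n)$ payoff coordinates in total. It combines a proportionally fair starting point with a hybrid regularizer.

- Second, **LinWeight** reduces any instance to one whose marginal gains have known upper bounds. In expectation, these bounds total $O(\mathsf{opt})$ on every feasible point. No estimate of the optimum is needed.

- Third, **LinOpt** gives the learner a bounded payoff vector, each coordinate of which costs $O(1)$ queries. Small regret then implies the ratio $\chi-\epsilon$ for the relaxation (Theorem 6.4).

- Finally, rounding gives $\chi-\epsilon$ for a matroid, also in the presence of small-cost knapsacks. It gives $\chi/(1+\chi)-\epsilon$ for a matroid and one arbitrary knapsack.

For matroids, the ratio and the number of queries are therefore optimal, and the adaptivity is optimal up to a factor $O(\log\log n)$. To our knowledge, the query bound is new even for a cardinality constraint and unlimited rounds.

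We count only queries to the objective. Independence tests and computation on the constraint are not counted. The non-monotone constants come from a compactness argument, and we make no claim of practicality.

**Paper organization.** Section 2 reviews earlier work and Section 3 fixes notation. Sections 4–6 present the three algorithms. Section 7 treats matroids and knapsacks, and Section 8 concludes. Appendix A proves the inequality behind LinOpt.

## 2. Related Works

**Optimal ratios.** Continuous greedy attains $1-1/e$ for monotone functions over a matroid (Calinescu et al., 2011). Without monotonicity, the ratio rose from $0.401$ (Buchbinder & Feldman, 2024) to $4/9$ (Aggarwal & Lu, 2026) and then $2\sqrt3-3$ (Aggarwal & Du, 2026).

Chen et al. (2026) characterized the threshold $\chi$, and theirs is the closest work to ours. They derive a first-order comparison inequality by linear programming duality and apply projected ascent. We borrow their treatment of small coordinates by two tables, their omission of an intermediate range of coordinates, and their repair of approximate balance. Lemma 6.1 is a variant of their inequality. We prove it from the definition of $\chi$ because we need its particular form.

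**Algorithms with low query complexity.** For monotone functions, $1-1/e-\epsilon$ is known with linear queries for generalized partition matroids (Ganz Rozenman et al., 2026). It is known with nearly linear queries for general matroids (Terao, 2026). Bounding marginal gains by first contracting a random set goes back to Buchbinder et al. (2015).

**Algorithms with low adaptivity.** Chen et al. (2021) attain $1-1/e-\epsilon$ with $O(n)$ queries and $O(\log n)$ rounds for monotone functions under a cardinality constraint. Polylogarithmic adaptivity for matroids is due to Balkanski et al. (2019), Chekuri & Quanrud (2019) and Ene et al. (2019).

**Online learning.** The square-root regularizer comes from bandit algorithms (Audibert & Bubeck, 2009), and Zimmert & Seldin (2020) combine it with entropy. LinWeight uses the reweighting idea of Clarkson (1995).

## 3. Preliminaries

Let $f:2^E\to\mathbb R_{\ge0}$ be submodular, with $|E|=n\ge2$. We write $f(e|S)=f(S\cup\{e\})-f(S\setminus\{e\})$ whether or not $e\in S$. Positive and negative parts are denoted by $a_+$ and $a_-$.

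The random set $R(x)$ contains each $e$ independently with probability $x_e$. The multilinear extension is $F(x)=\mathbb Ef(R(x))$, and $\partial_eF(x)=\mathbb Ef(e|R(x))$. We put $x\oplus y=1-(1-x)(1-y)$ coordinatewise.

A function on a box is *DR* if its increment along any coordinate does not increase when the base point increases. A continuous DR function is concave along non-negative directions. The function $F$ is DR, so $F(cx)\ge cF(x)$ for $c\in[0,1]$.

**Definition 3.1.** Given a down-closed polytope $P\subseteq[0,1]^E$, the *relaxed problem* is to approximate $\mathsf{opt}=\max_{x\in P}F(x)$.

We delete coordinates that vanish on all of $P$. Our algorithms solve $O(\log n)$ separable concave programs over $P$ or a simplex. These programs make no queries to $f$, and we treat them as solved exactly.

**Definition 3.2** (Chen et al., 2026). Let $q\in(\mathbb Q\cap(0,1))^k$, and put $\mathcal D_i=(1-q_i)\partial_{u_i}-q_i\partial_{v_i}$. A function $J(u,v)$ on $[0,1]^{2k}$ is *balanced* if $\mathcal D_iJ(w,w)=0$ for all $i$ and $w$. Then
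$$\chi=\inf\frac{\max_{0\le w\le q}J(w,w)}{J(\mathbf 1,\mathbf 0)}.$$
The infimum is over all $k$, all $q$, and all balanced rational polynomials $J$ that are positive and have all Hessian entries negative on the cube.

Fix an order of $E$, and let $S^{<e}$ consist of the elements of $S$ that precede $e$. Let $f^*(S)=\max_{T\subseteq S}f(T)$. We use three facts.

- **(F1)** If each element outside $O$ belongs to a random set $Y$ with probability at most $p$, then $\mathbb Ef(O\cup Y)\ge(1-p)f(O)$ (Buchbinder et al., 2014).
- **(F2)** A uniformly random subset of $S$ has expected value at least $f^*(S)/4$ (Feige et al., 2011). Hence $\mathbb Ef^*(R(x))\le4F(x/2)\le4\,\mathsf{opt}$ for $x\in P$.
- **(F3)** We have $\sum_{e\in S}f(e|S^{<e})_+\le f^*(S)$ and $\sum_{e\notin S}f(e|S)_-\le f(S)$. To see this, add the elements with non-zero terms to $\emptyset$ and to $S$, respectively.

The gain $f(e|R(x))$ is independent of the event $e\in R(x)$. Therefore, for $x\in P$,
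$$\sum_ex_e\,\mathbb Ef(e|R(x))_+=\mathbb E\sum_{e\in R(x)}f(e|R(x))_+\le4\,\mathsf{opt}.\tag1$$

## 4. LinLearn: Online Learning with Linearly Many Inspections

Let $Q\subseteq\mathbb R^E_{\ge0}$ be compact and convex, and suppose it contains a strictly positive point. Let $\omega>0$ be weights, and put $\Theta=\max_{x\in Q}\langle\omega,x\rangle$.

In round $t$, the learner chooses $x_t\in Q$. A payoff vector $g_t$ with $|g_{t,e}|\le\omega_e$ is then drawn, and its law may depend on $x_t$ and the entire past. The learner sees only the coordinates that it inspects. For $\pi>0$ and $\beta>0$, define
$$\Phi(x)=\sum_e\omega_e\Big(x_e\ln\frac{x_e}{\pi_e}-x_e+2\beta\big(\sqrt{x_e}-\sqrt{\pi_e}\big)^2\Big),\qquad p_e(x)=\frac1{1+\beta\sqrt{\pi_e/x_e}}.$$

**Algorithm 1** LinLearn$(Q,\omega,\eta)$

1. Set $T=\lceil(1+\ln n)/\eta^2\rceil$, $\beta=\eta^2T$ and $\pi=\arg\max_{x\in Q}\sum_e\ln x_e$.
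2. For $t=1,\dots,T$:
   - Choose $x_t\in Q$ maximizing $\Psi_t(x)=\eta\sum_{s<t}\langle\hat g_s,x\rangle-\Phi(x)$.
   - Inspect each $e$ with probability $p_e(x_t)$, using fresh coins.
   - Set $\hat g_{t,e}=g_{t,e}/p_e(x_t)$ if $e$ is inspected, and $\hat g_{t,e}=0$ otherwise.

Each $x_t$ is strictly positive, because the derivatives of $\Phi$ tend to $-\infty$ at zero.

**Lemma 4.1.** *If $\lambda>0$ and $y$ maximizes $\sum_e\lambda_e\ln y_e$ over $Q$, then $\sum_e\lambda_ex_e/y_e\le\sum_e\lambda_e$ for all $x\in Q$.*

*Proof.* The derivative at $y$ in the direction $x-y$ is non-positive. □

**Theorem 4.2.** *For $\eta\le1/3$, LinLearn makes at most $n/\eta^2$ inspections in expectation. For every fixed $o\in Q$,*
$$\frac1T\sum_t\mathbb E\langle g_t,o-x_t\rangle\le7\eta\Theta.$$

*Proof.* Lemma 4.1 gives $\sum_ex_e/\pi_e\le n$ on $Q$. By Cauchy–Schwarz,
$$\sum_ep_e(x)\le\frac1\beta\sum_e\sqrt{x_e/\pi_e}\le\frac n\beta.$$
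Summing over the rounds proves the first claim.

Let $D_\Phi$ be the Bregman divergence of $\Phi$. Optimality of $x_t$ gives $\Psi_t(x_{t+1})\le\Psi_t(x_t)-D_\Phi(x_{t+1},x_t)$. Telescoping, and using $\Psi_{T+1}(x_{T+1})\ge\Psi_{T+1}(o)$, we get
$$\sum_t\langle\hat g_t,o-x_t\rangle\le\frac{\Phi(o)-\Phi(x_1)}\eta+\sum_t\Big(\langle\hat g_t,x_{t+1}-x_t\rangle-\frac{D_\Phi(x_{t+1},x_t)}\eta\Big).\tag2$$
Since $o_e/\pi_e\le n$, we have $\Phi(o)\le\Theta(\ln n+4\beta)$. Also $\Phi\ge-\langle\omega,\pi\rangle\ge-\Theta$. The first term of (2) is thus at most $5\eta\Theta T$.

Now fix a round and a coordinate $e$, and write $x,p,\hat g$ for the corresponding scalars. The second derivative of $\Phi$ in this coordinate is $\omega_e/(xp)$ at $x$. It is at least a third of that value on $(0,2x]$.

View the contribution of this coordinate to the last sum in (2) as a function of $y=x_{t+1,e}$. It is concave, and its derivative at $2x$ is at most $\hat g-\omega_e/(3\eta p)\le0$. Its maximum is therefore attained in $[0,2x]$, where it is at most
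$$\hat g(y-x)-\frac{\omega_e(y-x)^2}{6\eta xp}\le\frac{3\eta xp\,\hat g^2}{2\omega_e}.$$
Conditioned on the past, $\mathbb E\hat g^2\le\omega_e^2/p$. Each round thus contributes at most $1.5\eta\Theta$ in expectation. The theorem follows because $\hat g_t$ is an unbiased estimate of $g_t$. □

## 5. LinWeight: Bounding the Marginal Gains

LinWeight treats the elements as experts. It rewards an element when its gain exceeds a proposed bound. From now on, $1/\epsilon$ is an integer and $\epsilon\le1/4$.

**Algorithm 2** LinWeight$(f,P,\epsilon)$

1. Run LinLearn on the probability simplex over $E$, with unit weights and $\eta=\epsilon/14$. When it chooses $\lambda$:
   - Let $y$ maximize $\sum_e\lambda_e\ln y_e$ over $P$.
   - Draw $2/\epsilon$ independent pairs $(e,S)$, with $e\sim\lambda$ and $S\sim R(\epsilon^2y)$ independent.
   - Let $\theta$ be the largest score $y_ef(e|S)_+/\lambda_e$ among these pairs. Set $\omega_e=\theta\lambda_e/y_e$ for all $e$.
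   - Draw a fresh $R_0\sim R(\epsilon^2y)$. Answer inspections with $g_e=\mathbf 1[f(e|R_0)>\omega_e]$.
2. Take $(y,\omega,R_0)$ from a uniformly random round.
3. Return them, together with $E'=\{e\notin R_0:f(e|R_0)\le\omega_e\}$.

The algorithm uses $O(\log n)$ rounds and $O(n)$ expected queries. We use the following notation.

- $f'(S)=f(S\cup R_0)$ for $S\subseteq E'$, and $F'$ is its multilinear extension. Every marginal gain of $e$ under $f'$ is at most $\omega_e$.
- $P'$ consists of the points of $P$ supported on $E'$, and $\mathsf{opt}'=\max_{P'}F'$.
- $W=f(R_0)+\max_{x\in P}\langle\omega,x\rangle$.

**Lemma 5.1.** *Every element satisfies $\Pr[f(e|R_0)>\omega_e]\le\epsilon$. Moreover, $\mathbb EW\le9\,\mathsf{opt}/\epsilon^3$.*

*Proof.* In each round, $\mathbb E\langle g,\lambda\rangle$ is the probability that a fresh score exceeds $2/\epsilon$ independent scores with the same law. This probability is at most $\epsilon/2$. Theorem 4.2, with $o$ the vertex of the simplex at $e$, proves the first claim.

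Lemma 4.1 gives $\langle\omega,x\rangle\le\theta$ on $P$. By (1) applied to $\epsilon^2y$, each score has mean at most $4\,\mathsf{opt}/\epsilon^2$. Hence $\mathbb E\theta\le8\,\mathsf{opt}/\epsilon^3$. Finally, $\mathbb Ef(R_0)\le\mathsf{opt}$. □

A solution for $f'$ depends on $R_0$, and $R_0$ need not be feasible. The next theorem shows that a small fractional amount of $y$ can replace it.

**Theorem 5.2.** *We have $\mathbb E\,\mathsf{opt}'\ge(1-5\epsilon)\mathsf{opt}$. For any random $\hat x\in P'$, possibly depending on $R_0$, the point $x=(\hat x\oplus\epsilon y)/(1+\epsilon)$ lies in $P$ and satisfies*
$$\mathbb EF(x)\ge(1-2\epsilon)\,\mathbb EF'(\hat x)-4\epsilon\,\mathsf{opt}.$$

*Proof.* Let $o$ be optimal, and draw $O\sim R(o)$ independently of the algorithm. By submodularity,
$$f'(O\cap E')\ge f(O\cup R_0)-\sum_{e\in O}\mathbf 1[f(e|R_0)>\omega_e]\,f(e|O^{<e})_+.$$
By (F1), the first term has mean at least $(1-\epsilon^2)\mathsf{opt}$. By Lemma 5.1, (F2) and (F3), the sum has mean at most $4\epsilon\,\mathsf{opt}$. This proves the first claim.

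Feasibility follows from $x\le(\hat x+\epsilon y)/(1+\epsilon)$. Draw fresh sets $S\sim R(\hat x)$ and $R_1\sim R(\epsilon y)$. Then
$$f(S\cup R_1)\ge f(S\cup R_0\cup R_1)-\sum_{e\in R_0}f(e|R_1)_+.$$
By (F1), the first term has mean at least $(1-\epsilon)\mathbb EF'(\hat x)$. Given $y$, the sum has mean $\epsilon^2\sum_ey_e\mathbb Ef(e|R_1)_+$, which is at most $4\epsilon\,\mathsf{opt}$ by (1). Dividing the point by $1+\epsilon$ divides its value by at most $1+\epsilon$. □

## 6. LinOpt: Attaining the Optimal Ratio

Until Theorem 6.4, we assume that $f(e|S)\le\omega_e$ for all $e$ and $S$, where $\omega>0$ is known. Let $W\ge f(\emptyset)+\max_P\langle\omega,x\rangle$. Then $\mathsf{opt}\le W$.

The algorithm is built on the following inequality, proved in Appendix A. The variables $u_i$ and $v_i$ will control the optimal and non-optimal elements whose current coordinate is near $q_i$. The variable $s$ will control optimal elements with tiny coordinates, and $\tau$ will scale the tiny coordinates of the current point.

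**Lemma 6.1.** *For every $q\in(\mathbb Q\cap(0,1))^k$ and $\epsilon\in(0,1/4]$, there exist:*

- *numbers $V\ge1$ and $\Lambda\ge0$;*
- *finitely many points $(w^l,\tau^l)\in[0,1]^k\times[0,V]$, with real coefficients $a_{l,0},\dots,a_{l,k}$;*
- *a probability vector $\nu$ supported on indices with $w^l\le q$ and $\tau^l\le1$,*

*such that every non-negative $C^1$ DR function $G(u,v,s,\tau)$ on $[0,1]^{2k+1}\times[0,V]$ satisfies*
$$\begin{aligned}(\chi-\epsilon)\,G(\mathbf 1,\mathbf 0,1,0)\le{}&\sum_l\Big[\nu_lG+\sum_{i=1}^ka_{l,i}\mathcal D_iG+a_{l,0}(\partial_sG-\partial_\tau G)\Big](w^l,w^l,0,\tau^l)\\&+\Lambda\big(G(\mathbf 1,\mathbf 1,0,V)-G(\mathbf 1,\mathbf 1,1,V)\big).\end{aligned}\tag3$$

**Constants.** Set $h_1=1$. For each *level* $j=1,\dots,1/\epsilon$ in turn, let $q$ list the multiples of $\epsilon h_j$ in $(0,1)$. Apply Lemma 6.1 to $q$, and put $a=\sum_{l,i}|a_{l,i}|$. Choose $\delta>0$ so that
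$$\delta(V+1)\le\tfrac12,\qquad2\delta\Lambda(1/h_j+V)\le\epsilon.$$
Put $K=1/h_j+1/\delta$ and $C=(1+\Lambda)K/\epsilon^3$. Let $h_{j+1}\le\epsilon/((1+\Lambda)K)$ be the reciprocal of an integer.

We suppress the index $j$ on the other constants. Let $\Gamma$ be the maximum of $2aC+\Lambda+1$ over all levels. All these numbers depend only on $\epsilon$.

**One round.** The algorithm maintains a set of *active* elements. Given $x\in P$ and a level $j$, define the following.

- $H$ consists of the active elements with $x_e\ge h_j$. For $e\in H$, let $q_{i(e)}$ be the largest grid point that is at most $x_e$.
- $L$ consists of the active elements with $x_e<h_{j+1}$.
- $U$ contains, independently, each $e\in H$ with probability $1-\epsilon$ and each $e\in L$ with probability $x_e/(\delta+x_e)$.
- $D$ consists of the active elements with $f(e|U)<-C\omega_e$.
- $\psi^l_e$ equals $w^l_{i(e)}$ on $H\cap U$, equals $\delta\tau^l$ on $L\cap U$, and is zero elsewhere. We draw $S_l\sim R(\psi^l)$.
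- Order $L\setminus U$ by decreasing $x_e$. Let $b_e$ be the gain of $e$ over $U$ together with all its predecessors in this order.

Set $\varphi_e=0$ on $D$. Outside $D$, set
$$\varphi_e=(1-\epsilon)\sum_la_{l,i(e)}f(e|S_l)\quad(e\in H),\qquad\varphi_e=\sum_la_{l,0}f(e|S_l)\quad(e\in L).$$
The payoff vector is
$$g_e=\begin{cases}\varphi_e&e\in H\cap U,\\\varphi_e+\min\{-\Lambda b_e,\ (aC+1)\omega_e\}&e\in L\setminus U,\\0&\text{otherwise.}\end{cases}\tag4$$
Since $S_l\subseteq U$, every active $e\notin D$ satisfies $-C\omega_e\le f(e|S_l)\le\omega_e$. Thus $|\varphi_e|\le aC\omega_e$. Since $b_e\le\omega_e$, it follows that $|g_e|\le\Gamma\omega_e$. Each $g_e$ needs $O(1)$ queries, all of which can be made in parallel.

**Algorithm 3** LinOpt$(f,P,\omega,\epsilon)$

1. Make all elements active.
2. Run LinLearn$(P,\Gamma\omega,\epsilon/(7\Gamma))$ for its $T$ rounds. When it chooses $x$:
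   - Draw a uniform level $j$, then $U$, then the sets $S_l$.
   - Answer inspections using (4).
   - Draw $l\sim\nu$ and record the point $\hat x=\mathbb E_U\psi^l$.
   - Audit each active element with probability $1/(\epsilon T)$. Permanently deactivate the audited elements that lie in $D$.
3. Return the point recorded in a uniformly random round.

Recording $\hat x$ needs no queries. We have $\hat x\le x$, so $\hat x\in P$. By multilinearity, $F(\hat x)=\mathbb E_UF(\psi^l)$.

**Lemma 6.2.** *Given the past and the level, $\mathbb Ef(U)\le KW$ and $\mathbb E\omega(D)\le\epsilon^2W/(1+\Lambda)$. The deactivated elements have expected total weight at most $\epsilon W$. In a uniformly random round, each element lies in $D$ with probability at most $\epsilon$.*

*Proof.* We have $\mathbb Ef(U)\le f(\emptyset)+\langle\omega,x\rangle(1/h_j+1/\delta)\le KW$.

Each element is outside $U$ with probability at least $\epsilon$, independently of $f(e|U)$. By (F3),
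$$C\,\mathbb E\omega(D)\le\mathbb E\sum_ef(e|U)_-\le\frac{\mathbb Ef(U)}\epsilon.$$
This proves the second bound. Multiplying it by $1/(\epsilon T)$ and summing over the rounds proves the third.

An element is deactivated at most once. Hence $\sum_t\Pr[e\in D\text{ in round }t]/(\epsilon T)\le1$, which proves the last claim. □

**Lemma 6.3.** *LinOpt returns $\hat x\in P$ with $\mathbb EF(\hat x)\ge\chi\,\mathsf{opt}-14\epsilon W$.*

*Proof.* Let $o$ be optimal, and draw $O\sim R(o)$ independently of the run. Consider a uniformly random round. Condition on the past, the level, $U$ and $O$. A bar denotes expectation over the sets $S_l$. Define
$$Z=\{e\in L\setminus U:-\Lambda b_e>(aC+1)\omega_e\},\qquad O_L=(O\cap L)\setminus(U\cup D\cup Z).$$

For $e\in(H\cap U)\setminus D$, put $\alpha_e=q_{i(e)}+(1-\epsilon)(\mathbf 1_O(e)-x_e)$. Recall that $0\le x_e-q_{i(e)}\le\epsilon h_j\le\epsilon x_e$. Hence $\alpha_e\in[1-2\epsilon,1]$ if $e\in O$, and $\alpha_e\in[0,\epsilon]$ otherwise. For $e\in H\cap U\cap D$, put $\alpha_e=q_{i(e)}$.

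Let $G(u,v,s,\tau)=F(y)$, where
$$y_e=\begin{cases}\alpha_eu_{i(e)}+(1-\alpha_e)v_{i(e)}&e\in H\cap U,\\\delta\tau&e\in(L\cap U)\setminus D,\\\delta(\tau+s)&e\in L\cap U\cap D,\\s&e\in O_L,\\0&\text{otherwise.}\end{cases}$$
This linear map has non-negative coefficients and takes values in the unit cube. So $G$ is non-negative and DR, and (3) applies. We bound each of its terms.

**The left side.** Let $Y\sim R(y)$, with $y$ evaluated at $(\mathbf 1,\mathbf 0,1,0)$. Then $f(Y)\ge f(O\cup Y)-\omega(O\setminus Y)$.

Given only $O$, an element outside $O$ lies in $Y$ with probability at most $2\epsilon$, by Lemma 6.2 and the bound on $\alpha_e$. By (F1), $\mathbb Ef(O\cup Y)\ge\mathsf{opt}-2\epsilon W$.

Every element of $O\setminus(Y\cup Z)$ falls under one of the following cases.

| Case | Bound on expected weight |
|---|---|
| It is inactive or lies in $D$ | $2\epsilon W$ |
| It has $h_{j+1}\le x_e<h_j$, which holds for at most one level | $\epsilon W$ |
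| It lies in $H\setminus U$ | $\epsilon W$ |
| It lies in $(H\cap U)\setminus D$ but was not sampled into $Y$ | $2\epsilon W$ |
| It lies in $L\cap U$, which has probability at most $h_{j+1}/\delta$ | $\epsilon W$ |

Therefore
$$\mathbb EG(\mathbf 1,\mathbf 0,1,0)\ge\mathsf{opt}-9\epsilon W-\mathbb E\omega(O\cap Z).\tag5$$

**The value and derivative terms.** At $(w^l,w^l,0,\tau^l)$ we have $y=\psi^l$. The value terms of (3) therefore have total mean $\mathbb EF(\hat x)$.

For $e\in H\cap U$, we have $\mathcal D_{i(e)}y_e=\alpha_e-q_{i(e)}$. Elements of $D$ contribute to neither $\mathcal D_iG$ nor $\partial_sG-\partial_\tau G$. By the chain rule, the derivative terms of (3) sum to
$$\sum_{e\in H\cap U}(\mathbf 1_O(e)-x_e)\bar g_e+\bar\varphi(O_L)-\delta\bar\varphi(L\cap U).\tag6$$

**The last term.** Start at $(\mathbf 1,\mathbf 1,0,V)$ and raise $s$ in two steps.

First raise the coordinates of $L\cap U\cap D$ by $\delta$. They could be raised by $1/2$ within the cube. By concavity and non-negativity, this step loses at most $2\delta G(\mathbf 1,\mathbf 1,0,V)$.

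Then add $O_L$. Adding it to any subset of $U$ gains at least $f(U\cup O_L)-f(U)\ge b(O_L)$.

Given the level, $\mathbb EG(\mathbf 1,\mathbf 1,0,V)\le(1/h_j+V)W$. By the choice of $\delta$, the last term of (3) has mean at most
$$\epsilon W-\mathbb E[\Lambda b(O_L)].\tag7$$

**Comparison with the payoff.** On $Z$ we have $g_e\ge\omega_e$. On the other elements of $D\cap(L\setminus U)$ we have $g_e\ge-\Lambda\omega_e$. Hence
$$\bar g\big(O\cap(L\setminus U)\big)\ge\bar\varphi(O_L)-\Lambda b(O_L)+\omega(O\cap Z)-\Lambda\omega(D).\tag8$$

For $e\in L$, the quantity $\bar\varphi_e$ depends on $U$ only through $U\setminus\{e\}$. Moreover, $x_e\Pr[e\notin U]=\delta\Pr[e\in U]$. The definition of $b$ gives
$$\sum_{e\in L\setminus U}x_eb_e=\int_0^{h_{j+1}}\Big(f\big(U\cup\{e\in L:x_e>t\}\big)-f(U)\Big)dt\ge-h_{j+1}f(U).$$
Using $g_e\le\varphi_e-\Lambda b_e$ and $\Lambda h_{j+1}K\le\epsilon$, we obtain
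$$\mathbb E\sum_{e\in L\setminus U}x_e\bar g_e\le\mathbb E[\delta\bar\varphi(L\cap U)]+\epsilon W.\tag9$$

By (6)–(9) and Lemma 6.2, the right side of (3) has mean at most
$$\mathbb EF(\hat x)+\mathbb E\langle g,o-x\rangle-\mathbb E\omega(O\cap Z)+3\epsilon W.$$
By (5), the left side has mean at least $\chi\,\mathsf{opt}-10\epsilon W-\mathbb E\omega(O\cap Z)$. The terms involving $Z$ cancel. Finally, Theorem 4.2 gives $\mathbb E\langle g,o-x\rangle\le\epsilon W$. □

**Theorem 6.4.** *Fix $\epsilon>0$. For every non-negative submodular $f$ and every down-closed polytope $P\subseteq[0,1]^E$, a randomized algorithm returns $x\in P$ with*
$$\mathbb EF(x)\ge(\chi-\epsilon)\max_PF.$$
*It makes $O_\epsilon(n)$ value queries in $O_\epsilon(\log n)$ adaptive rounds. If $f$ is monotone, $\chi$ can be replaced by $1-1/e$.*

*Proof.* Run LinWeight with accuracy $\epsilon$. If $\omega=0$ or $E'=\emptyset$, then $\hat x=0$ is optimal for $f'$. Otherwise $\omega>0$, and we run LinOpt on $(f',P',\omega)$ with accuracy $\epsilon^4$. Return the point of Theorem 5.2.

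By Lemma 5.1, the error $14\epsilon^4\,\mathbb EW$ is $O(\epsilon)\mathsf{opt}$. So the ratio is $\chi-O(\epsilon)$.

Each round of either learner is one adaptive round. The expected number of inspections and audits is $O_\epsilon(n)$. To obtain a worst-case bound, return $0$ if the number of queries would exceed $1/\epsilon$ times the bound on its mean. This loses at most $\epsilon\,\mathsf{opt}$. Rescaling $\epsilon$ proves the first claim.

For monotone $f$, we replace LinOpt by the known non-oblivious payoff (Filmus & Ward, 2014; Zhang et al., 2022). Draw $t$ uniformly from $[0,1]$, and set $g_e=\exp(t-1)f'(e|R(tx))$. This lies in $[0,\omega_e]$. Since $\langle\nabla F'(tx),o\rangle\ge F'(o)-F'(tx)$,
$$\mathbb E\langle g,o-x\rangle\ge\int_0^1\exp(t-1)\Big(F'(o)-F'(tx)-\frac d{dt}F'(tx)\Big)dt\ge(1-1/e)F'(o)-F'(x).$$
Apply Theorem 4.2 with $\eta=\epsilon^4$, and take a uniformly random iterate as $\hat x$. □

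## 7. Matroid and Knapsack Constraints

Let $\mathrm{OPT}$ be the largest value of a feasible set. We use swap rounding (Chekuri et al., 2010; see also Chen et al., 2026, Lemma 45). Given $x$ in a matroid polytope, it returns an independent set $S$ without querying $f$. The set has marginals $x$, its indicators have pairwise non-positive covariances, and $\mathbb Ef(S)\ge F(x)$.

**Theorem 7.1.** *Fix $\epsilon\in(0,1/4]$. Consider a matroid and $d\ge0$ knapsack constraints $c_i(S)\le B_i$. If $d\ge1$, assume that $0\le c_i(e)\le\lambda B_i$ for all $i$ and $e$, where $\lambda=\epsilon^4/(16d^3)$. A randomized algorithm returns a feasible set of expected value at least $(\chi-3\epsilon)\mathrm{OPT}$, using $O_\epsilon(n)$ value queries in $O_\epsilon(\log n)$ rounds. For monotone $f$, the ratio is $1-1/e-3\epsilon$.*

*Proof.* Knapsacks with zero budget are vacuous and can be dropped. Apply Theorem 6.4 to the matroid polytope intersected with the knapsack inequalities. Round $(1-\epsilon)x$ to a set $S$. Return $S$ if it respects the budgets, and $\emptyset$ otherwise. For $d=0$, the proof is complete.

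For $d\ge1$, the load $X_i=c_i(S)/B_i$ has mean at most $1-\epsilon$ and variance at most $\lambda$. Some budget is therefore exceeded with probability at most $d\lambda/\epsilon^2$.

Split $S$ greedily into feasible pieces. Every piece except the last has some load above $1/2$. By subadditivity, $f(S)\le(1+2\sum_iX_i)\mathrm{OPT}$. The factor in parentheses has $L^2$ norm at most $4d$. By Cauchy–Schwarz, discarding infeasible outcomes loses at most $4d\sqrt{d\lambda}\,\mathrm{OPT}/\epsilon=\epsilon\,\mathrm{OPT}$. □

For arbitrary costs, we first replace the most valuable optimal elements by substitutes that cost no more. Choosing a cheap element with a guessed gain is an idea of Ene & Nguyen (2019).

**Theorem 7.2.** *Fix $\epsilon>0$. For a matroid and one knapsack with arbitrary non-negative costs, a randomized algorithm has expected ratio $\chi/(1+\chi)-\epsilon$. It uses $O_\epsilon(n)$ value queries in $O_\epsilon(\log n)$ rounds.*

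*Proof.* Delete infeasible singletons, and let $M=\max_ef(\{e\})\le\mathrm{OPT}$. If $M=0$, the empty set is optimal. Put $\lambda=\epsilon^4/16$, and choose $N\ge1$ with $\sum_{\ell=0}^N(\ell+1/\lambda)^{-1}>1/\epsilon$.

**Algorithm.** Draw a pool that contains each element independently with probability $\epsilon$. Build a tree of feasible sets, with root $\emptyset$ and depth $N$.

At a node $S$, consider each multiple $\theta$ of $\epsilon M/N$ in $[0,M]$. Scan the pool elements $e\notin S$ with $f(e|S)\ge\theta$ in order of increasing cost. Greedily collect an independent set $Y$, stopping at size $N$. Each feasible $S\cup\{e\}$ with $e\in Y$ is a child of $S$.

At every node, apply Theorem 7.1 to $f(S\cup\cdot)$ with the contracted matroid and the budget $B-c(S)$. Allow only elements of cost at most $\lambda(B-c(S))$, and join the result with $S$.

Do this for $\lceil\epsilon^{-N}\ln(1/\epsilon)\rceil$ pools. Return the best set found, counting the nodes themselves. There are $O_\epsilon(1)$ nodes, so the complexity bounds hold.

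**Analysis.** Order an optimal set $O$ greedily, with gains $d_1\ge d_2\ge\dots\ge0$, padded by zeros. These gains sum to at most $\mathrm{OPT}$. Hence some $\ell\le\min(N,|O|)$ satisfies $(\ell+1/\lambda)d_{\ell+1}\le\epsilon\,\mathrm{OPT}$. Let $O_1$ consist of the first $\ell$ elements, and let $O_2=O\setminus O_1$.

With probability at least $1-\epsilon$, some pool contains $O_1$. Condition on this event and take the first such pool. Every element outside $O_1$ still belongs to it with probability $\epsilon$.

Walk down the tree while processing the elements of $O_1$. We maintain that $S$ and the unprocessed elements are disjoint, and that their union is independent, has size at most $\ell$, and costs at most $c(O_1)$.

If the next element $o$ has $f(o|S)<0$, skip it. Otherwise round $f(o|S)$ down to a threshold $\theta$. Let $I$ consist of $S$ and the other unprocessed elements. The elements of $Y$ that cost at most $c(o)$ either span $o$ or number $N>|I|$. In both cases, one of them lies outside the span of $I$. Add it to $S$.

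The final node has $|S|\le\ell$ and $c(S)\le c(O_1)$. By submodularity, it also satisfies
$$\sum_{o\in O_1\setminus S}f(o|S)_+\le f(S)+\epsilon M.$$

Remove at most $\ell$ elements from $O_2\setminus S$ to make it independent in the contracted matroid. Then remove the at most $1/\lambda$ elements of cost above $\lambda(B-c(S))$. The remainder $O_3$ is feasible for the call at $S$. Each removed element has gain at most $d_{\ell+1}$ over $O_1$, so
$$f(S\cup O)\le f(S\cup O_3)+f(S)+2\epsilon\,\mathrm{OPT}.$$
By (F1), the left side has mean at least $(1-\epsilon)\mathrm{OPT}$. If $A$ is the conditional expected value of the output, then $A/(\chi-3\epsilon)+A\ge(1-3\epsilon)\mathrm{OPT}$. Rescaling $\epsilon$ completes the proof. □

## 8. Conclusions

For a fixed accuracy, restricting an algorithm to $O(n)$ value queries and $O(\log n)$ rounds does not lower the best ratio for submodular maximization over a matroid. The same ratio is attained for the relaxation over every down-closed polytope. Any rounding scheme that does not query the objective inherits these complexity bounds.

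Three questions are not settled here. Our ratio for a matroid and a knapsack with arbitrary costs falls short of $\chi$. The constants in the non-monotone algorithm are not explicit. We also do not show that linear queries can be combined with $O(\log n/\log\log n)$ rounds.

## References

Aggarwal, V. and Du, D. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.

Aggarwal, V. and Lu, Y. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545, 2026.

Anonymous. Non-monotone submodular maximization under matroid and knapsack constraints. Manuscript.

Audibert, J.-Y. and Bubeck, S. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

Balkanski, E. and Singer, Y. The adaptive complexity of maximizing a submodular function. *STOC*, 2018.

Balkanski, E., Rubinstein, A., and Singer, Y. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. *STOC*, 2019.

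Buchbinder, N. and Feldman, M. Constrained submodular maximization via new bounds for DR-submodular functions. *STOC*, 2024.

Buchbinder, N., Feldman, M., Naor, J., and Schwartz, R. Submodular maximization with cardinality constraints. *SODA*, 2014.

Buchbinder, N., Feldman, M., and Schwartz, R. Comparing apples and oranges: Query tradeoff in submodular maximization. *SODA*, 2015.

Calinescu, G., Chekuri, C., Pál, M., and Vondrák, J. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 2011.

Chekuri, C. and Quanrud, K. Parallelizing greedy for submodular set function maximization in matroids and beyond. *STOC*, 2019.

Chekuri, C., Vondrák, J., and Zenklusen, R. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.

Chen, S., Gao, Y., Lin, K., Sun, X., and Zhang, J. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790, 2026.

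Chen, Y., Dey, T., and Kuhnle, A. Best of both worlds: Practical and theoretically optimal submodular maximization in parallel. *NeurIPS*, 2021.

Clarkson, K. L. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.

Ene, A. and Nguyen, H. L. A nearly-linear time algorithm for submodular maximization with a knapsack constraint. *ICALP*, 2019.

Ene, A. and Nguyen, H. L. Parallel algorithm for non-monotone DR-submodular maximization. *ICML*, 2020.

Ene, A., Nguyen, H. L., and Vladu, A. Submodular maximization with matroid and packing constraints in parallel. *STOC*, 2019.

Feige, U., Mirrokni, V. S., and Vondrák, J. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.

Filmus, Y. and Ward, J. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.

Ganz Rozenman, A., Kulik, A., Schwartz, R., and Singh, M. A Poisson process for submodular maximization. arXiv:2605.03071, 2026.

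Han, K., Cao, Z., Cui, S., and Wu, B. Deterministic approximation for submodular maximization over a matroid in nearly linear time. *NeurIPS*, 2020.

Li, W., Feldman, M., Kazemi, E., and Karbasi, A. Submodular maximization in clean linear time. *NeurIPS*, 2022.

Terao, T. Nearly-linear query algorithm for submodular maximization subject to a matroid constraint. arXiv:2611.05021, 2026.

Zhang, Q., Deng, Z., Chen, Z., Hu, H., and Yang, Y. Stochastic continuous submodular maximization: Boosting via non-oblivious function. *ICML*, 2022.

Zimmert, J. and Seldin, Y. An optimal algorithm for adversarial bandits with arbitrary delays. *AISTATS*, 2020.

## A. Proof of Lemma 6.1

Notation in this appendix is local. Write $z=(u,v)$, $z^*=(\mathbf 1,\mathbf 0)$ and $\bar w_i=q_iu_i+(1-q_i)v_i$. A point $p=(z,\tau)$ of $X=[0,1]^{2k}\times[0,\infty)$ is *diagonal* if $u=v$. Unit vectors are denoted by $\mathbf e$.

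### A.1. An infinite linear system

Consider unknowns $A(p)$ and $B(p)$, indexed by the rational points of $X$, and put $m=B-A$. Impose the following linear constraints whenever all points involved are rational points of $X$.

- **(C1)** $A$ and $B$ are non-negative and DR, and $m$ is non-increasing.
- **(C2)** $m\ge0$.
- **(C3)** $(1-q_i)A(p+h\mathbf e_{u_i})+q_iA(p-h\mathbf e_{v_i})-A(p)\le0$ for diagonal $p$ and $h$ of either sign.
- **(C4)** $h\,m(p)+A(p-h\mathbf e_\tau)-A(p)\le0$ for diagonal $p$ and $h>0$.
- **(C5)** $A(w,w,\tau)\le1$ for $w\le q$ and $\tau\le1$.

Every unknown is bounded by finitely many of these constraints. Indeed, at $p_0=(q,q,1/2)$ we have $A(p_0)\le1$, and (C4) gives $B(p_0)\le3$. A non-negative concave function on a bounded interval is at most a constant times its value at a fixed interior point. Changing one coordinate at a time therefore bounds $A(p)$ and $B(p)$, uniformly on bounded sets.

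**Lemma A.1.** *Every solution of (C1)–(C5) satisfies $B(z^*,0)\le1/\chi$.*

*Proof.* We turn the solution into a polynomial admitted by Definition 3.2. Call $\sup\{A(w,w,\tau):w\le q,\ \tau\le1\}$ the *numerator*, and call $B(z^*,0)$ the *denominator*.

The functions are locally bounded and concave in each coordinate. They therefore extend to locally Lipschitz functions on the interior of $X$, where the constraints persist. They are non-decreasing in $\tau$, because they are non-negative and concave on a half-line.

**Step 1: smoothing along the diagonal.** Let $\rho_0$ and the coordinates of $\rho\in\mathbb R^k$ be independent, with a smooth density supported in $[1,2]$. For small $\gamma>0$, replace each function by the mean of its values at
$$\big((1-3\gamma)z+\gamma(\rho,\rho),\ \ \tau+\gamma\rho_0(1+\tau)\big).$$
The new functions are defined on a neighborhood of $X$ and satisfy (C1)–(C4). For (C4), this uses $m\ge0$ and the fact that $\tau$ is stretched. By concavity, the numerator is at most $1+O(\gamma)$, and the denominator retains at least a fraction $(1-2\gamma)^{2k}$ of its value.

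Call a derivative *tangential* if it is taken along the directions $\mathbf e_{u_i}+\mathbf e_{v_i}$ and $\mathbf e_\tau$. Tangential derivatives of every order can be moved onto the density, so they are locally Lipschitz.

The second partial derivatives of $A$ are non-positive distributions. Their sum is a tangential derivative, so each of them is locally bounded. Thus $A$ is $C^1$, and so is $B$. Constraints (C3) and (C4) now give
$$\mathcal D_iA=0\quad\text{and}\quad m\le\partial_\tau A\qquad\text{on the diagonal.}$$

The original $m$ was bounded by $m(0)$. Moving one derivative onto the density gives $|\partial_\tau m|=O_\gamma(1/(1+\tau))$. It also bounds the derivative of $m$ along the all-ones direction in $z$. All partial derivatives of $m$ have the same sign, so $|\partial_{z_j}m|=O_\gamma(1)$ for every $j$.

**Step 2: removing the dependence on large $\tau$.** Fix a smooth non-increasing function $\theta$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For large $N$, replace $B$ by $A+\theta(\tau/N)m$.

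The Hessian of this function is a convex combination of those of $A$ and $B$, plus error terms. The errors are $O_\gamma(1/N)$ in the $z\tau$ entries and $O_\gamma(1/N^2)$ in the $\tau\tau$ entry. On $\tau\le3N$, add to both functions
$$r(z,\tau)=\frac cN\Big(\tau\sum_i(2-\bar w_i)+7\tau-\frac{\tau^2}N\Big).$$
For a large constant $c$ independent of $N$, this restores the DR property. We also have $r\ge0$, $\partial_\tau r>0$ and $\mathcal D_ir=0$. The numerator increases by $O_\gamma(1/N)$.

Next, replace $\tau$ by a smooth concave non-decreasing function of $\tau$. Choose it to be the identity up to $2N$ and constant from $3N$ onwards. The DR property persists, because $A=B$ and $\partial_\tau A\ge0$ beyond $2N$.

We now have $m<\partial_\tau A$ on the diagonal for $\tau\le2N$. For $\tau\ge2N$, we have $m=0\le\partial_\tau A$ everywhere. Hence
$$\tilde m=\max\{m,\partial_\tau A\}$$
is non-increasing and equals $\partial_\tau A$ in a uniform neighborhood of the diagonal. It vanishes for $\tau\ge3N$.

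**Step 3: smoothing in all directions.** Convolve $A$, $m$ and $\tilde m$ with a mollifier of small radius $\xi$, using only non-negative shifts of $\tau$. Constraints (C1) and (C2) persist. The function $\tilde m$ remains non-increasing and at least $m$, and it still equals $\partial_\tau A$ on the diagonal.

As $\xi\to0$, the restrictions of $\mathcal D_iA$ to the diagonal tend uniformly to zero, because $A$ was $C^1$. Their third derivatives stay bounded, because the tangential derivatives of $A$ were Lipschitz. They therefore tend to zero in $C^2$.

For small $\sigma>0$ and $s\in[0,1]$, define
$$K(z,s,\tau)=A+sm+\sigma\big(1-\exp(-s/\sigma)\big)(\tilde m-m).$$
Its derivative
$$\partial_sK=\big(1-\exp(-s/\sigma)\big)m+\exp(-s/\sigma)\,\tilde m$$
is non-increasing in every variable. All second partial derivatives that do not involve $s$ are at most $O_\xi(\sigma)$. Also $K\ge0$ and $K(z^*,1,0)\ge B(z^*,0)$. At diagonal points with $s=0$, we have $\partial_sK=\partial_\tau K$.

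**Step 4: exact balance.** Add a pair of variables $(u_0,v_0)$ with a small rational parameter $q_0$. Put
$$s=u_0,\qquad\tau=\frac{1-q_0}{q_0}v_0,\qquad t=s+\tau=\frac{\bar w_0}{q_0}.$$
Then $\mathcal D_0=(1-q_0)(\partial_s-\partial_\tau)$. On the full diagonal, $s=q_0t$ and $\tau=(1-q_0)t$.

Let $\beta_i(w,t)$ be the value of $\mathcal D_iK$ on the full diagonal, for $0\le i\le k$. For $t\ge4N$, these functions do not depend on $t$, and $\beta_0=0$. As $q_0\to0$, the function $\beta_0$ tends to zero in $C^2$. The other $\beta_i$ tend in $C^2$ to the restrictions considered in Step 3.

Define
$$J=K-\sum_{i=0}^k(u_i-v_i)\,\beta_i(\bar w_1,\dots,\bar w_k,t).\tag{10}$$
We have $\mathcal D_i\bar w_j=0$ and $\mathcal D_i(u_j-v_j)=\mathbf 1[i=j]$, so $J$ is exactly balanced. In the coordinates $(z,s,\tau)$, the correction has $C^2$ norm $O(\max_i\|\beta_i\|_{C^2})$, uniformly in $q_0$. For $t\ge4N$, the function $J$ does not depend on $(s,\tau)$.

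Let $\Sigma=\sum_{i=1}^k\bar w_i$, and consider $3-\exp(-\Sigma)-\exp(-\Sigma-t)$. This function is balanced and DR, and takes values in $[1,3]$. Its $zz$ derivatives are at most $-c_N$ everywhere, and all its second partial derivatives are at most $-c_N$ on $t\le4N$. Here $c_N>0$ does not depend on $\xi$, $\sigma$ or $q_0$.

Choose $\xi$, then $\sigma$, then $q_0$ sufficiently small. Adding an arbitrarily small multiple of this function then makes $J$ non-negative and DR. The quantities $\max_{w\le(q_0,q)}J(w,w)$ and $J(\mathbf 1,\mathbf 0)$ are, respectively, at most the numerator and at least the denominator, up to arbitrarily small errors.

**Step 5: a polynomial.** Approximate the smooth function $J$ in $C^3$ by a rational polynomial. Its imbalance on the diagonal is a polynomial that is small in $C^2$. Subtract this imbalance as in (10). Then add a small rational multiple of $(k+2)^2-(\sum_{i=0}^k\bar w_i)^2$.

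The result is admitted by Definition 3.2, so its ratio is at least $\chi$. Let the errors of Steps 3–5 tend to zero, then let $N\to\infty$, and finally let $\gamma\to0$. This gives $\chi B(z^*,0)\le1$ for the original solution. □

### A.2. From the system to inequality (3)

Some finite subsystem of (C1)–(C5) already implies $B(z^*,0)\le1/(\chi-\epsilon)$. Suppose not. Enumerate the constraints, and take a solution of each initial segment that violates this bound. Each unknown is eventually bounded, so a diagonal subsequence converges pointwise. Its limit contradicts Lemma A.1.

The finite subsystem is feasible, since zero satisfies it. Write its homogeneous constraints in the form "linear form $\le0$". By linear programming duality, $(\chi-\epsilon)B(z^*,0)$ is identically the sum of two expressions:

- a non-negative combination of those linear forms;
- a combination $\sum_l\nu_lA(w^l,w^l,\tau^l)$ of left sides of (C5), with $\nu\ge0$ and $\sum_l\nu_l\le1$.

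Let $V\ge1$ bound every $\tau$ in the subsystem. For $G$ as in Lemma 6.1, substitute $A(z,\tau)=G(z,0,\tau)$ and $B(z,\tau)=G(z,1,\tau)$. Since $G$ is non-negative and DR, the forms satisfy the following bounds.

- Each form from (C1) is non-positive.
- Each form $-m(p)$ from (C2) is at most $G(\mathbf 1,\mathbf 1,0,V)-G(\mathbf 1,\mathbf 1,1,V)$.
- Each form from (C3) is at most $h\,\mathcal D_iG$, evaluated at $p$ with $s=0$.
- Each form from (C4) is at most $h(\partial_sG-\partial_\tau G)$, evaluated at $p$ with $s=0$.

The last two bounds use concavity in each coordinate. Collecting coefficients gives (3). Since $G\ge0$, we may increase $\nu$ to a probability vector. □
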